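# Sharp Polylogarithmic Complexity of the Extrapolated Algorithm for Multiple-Set Split Feasibility Problems with an Interior Solution

Claude

*Autonomous unpublished manuscript*

The multiple-set split feasibility problem asks for a point of $\mathbb R^N$ that lies in several closed convex sets and whose image under a matrix $A$ lies in several others. The fixed-step projection method can need order $\|A\|^2$ iterations. Dang and Gao (2012) introduced an extrapolated step and observed very large savings, but gave no rate. Suppose that the solution set contains a ball of radius $\delta$ whose center is within $R=\kappa\delta$ of the initial point, with $\kappa\ge1$. We prove that their algorithm, with any relaxation parameter in $(0,2)$, brings the proximity function below $\varepsilon$ within $O(\log^m(2+LR^2/\varepsilon))$ iterations, where $m=\min\{N,\lfloor\kappa^2\rfloor\}$ and $L\le1+\|A\|^2$. The constant depends only on $\kappa$ and the relaxation parameter. No error bound, smoothness or polyhedrality is assumed. The exponent is exact whenever $\kappa^2\notin\{1,\dots,N\}$. Without an interior solution, order $\|A\|^2$ iterations can be necessary. The upper bound extends to Polyak's projected subgradient method for any finite convex function that is nonpositive on a ball centered in the constraint set.

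## 1. Introduction

Let $C_1,\dots,C_t\subset\mathbb R^N$ and $Q_1,\dots,Q_r\subset\mathbb R^M$ be nonempty closed convex sets, and let $A$ be a real $M\times N$ matrix. The multiple-set split feasibility problem (MSSFP) asks for a point of

$$S=\{x\in C: Ax\in Q\},\qquad C=\bigcap_{i=1}^tC_i,\quad Q=\bigcap_{j=1}^rQ_j. \tag{1.1}$$

The case $t=r=1$ is due to Censor and Elfving [1] and is commonly solved by Byrne's CQ algorithm [2]. For the general case, Censor et al. [3] applied the iteration

$$x^{k+1}=x^k-\frac sL\nabla p(x^k),\qquad 0<s<2, \tag{1.2}$$

to the proximity function $p$ recalled in Section 2. Here $L$ is a Lipschitz constant of $\nabla p$, which grows like $\|A\|^2$.

Following Pierra [4], Dang and Gao [5] enlarged $1/L$ to the extrapolated factor $2p(x^k)/\|\nabla p(x^k)\|^2$. López et al. [6] used the same factor in the CQ algorithm. The aim in [5] was to free the speed of convergence from the largest eigenvalue of $A^TA$. In one experiment reported there, the iteration count falls from 623323 to 3.

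The known rates do not account for such a gain. Extrapolation is Polyak's step [7] for $\sqrt{2p}$, and its standard bound is $O(LR^2/\varepsilon)$, where $R$ bounds the initial distance to a solution. This is also the bound for (1.2), and He et al. [8] showed that the classical rates of Polyak's step are tight on smooth convex functions. Linear convergence holds under an error bound [7, 9, 10], but the resulting counts are polynomial in the ratio of $\|A\|$ to the modulus of that bound. Arefidamghani et al. [11] obtained linear convergence of the closely related circumcentered-reflection method without an error bound, for a special family of epigraphs. Lengthening each projection by a prescribed additive amount gives finite termination when there is an interior solution [12, 13], but this changes the algorithm and introduces a length parameter.

In this paper we determine the complexity of the unmodified algorithm when $S$ contains a ball of radius $\delta$ centered within $R=\kappa\delta$ of $x^0$, with $\kappa\ge1$. The test $p(x^k)<\varepsilon$ is met within

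$$c(s,\kappa)\,\log^{m}\Big(2+\frac{LR^2}{\varepsilon}\Big),\qquad m=\min\{N,\lfloor\kappa^2\rfloor\}, \tag{1.3}$$

iterations. Since $\kappa$ refers only to $S$ and $x^0$, the description of $S$ by a matrix, sets and weights enters only through the logarithm. Under the same hypothesis, (1.2) can need order $\|A\|^2$ iterations. We prove a matching lower bound for $\kappa^2\notin\{1,\dots,N\}$. At those exceptional values, the exponents in our two bounds differ by one.

In one variable, the proof reduces to Radzik's observation [14] that a Newton step for a convex function shrinks the value or the slope. In several variables this fails from one step to the next. We recover it for blocks of steps, by induction on the size of almost obtuse families of directions. Root-exponential estimates of another kind, for the ordered displacements of relaxed projections onto subspaces, appear in the work of Güntürk and Thao [15].

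Section 2 contains the preliminaries and the counting lemma. Section 3 proves the upper and lower bounds. Section 4 gives three examples.

## 2. Preliminaries

Logarithms are to base 2, and $B(z,\delta)$ is a closed ball. Fix positive weights $\alpha_i,\beta_j$ with $\alpha+\beta=1$, where $\alpha=\sum_i\alpha_i$ and $\beta=\sum_j\beta_j$. The proximity function is

$$p(x)=\frac12\sum_{i=1}^t\alpha_i\|x-P_{C_i}x\|^2+\frac12\sum_{j=1}^r\beta_j\|Ax-P_{Q_j}Ax\|^2. \tag{2.1}$$

Let $\sigma_1\ge\dots\ge\sigma_N\ge\sigma_{N+1}=0$ be the singular values of $A$, padded with zeros. For $0\le n\le N$, let $V_n$ be the span of the first $n$ right singular vectors, and put

$$L_n=\alpha+\beta\sigma_{n+1}^2,\qquad L=L_0.$$

**Lemma 2.1** (see [16]). *Let $X$ be nonempty, closed and convex.*

1. *A point $w\in X$ equals $P_Xx$ if and only if $\langle x-w,y-w\rangle\le0$ for all $y\in X$.*
2. *For $y\in X$, we have $\|P_Xx-y\|\le\|x-y\|$ and $\langle x-P_Xx,x-y\rangle\ge\|x-P_Xx\|^2$.*
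3. *The function $\operatorname{dist}(\cdot,X)$ is convex, and $\frac12\operatorname{dist}^2(\cdot,X)$ has gradient $x-P_Xx$.*

**Lemma 2.2.** *The function $f=\sqrt{2p}$ is convex. Where $f>0$, its gradient is $g_C+g_Q$, with*

$$g_C=\frac1f\sum_i\alpha_i(x-P_{C_i}x),\qquad g_Q=\frac1f\sum_j\beta_jA^T(Ax-P_{Q_j}Ax),$$

*and $\|g_C\|+\operatorname{dist}(g_Q,V_n)\le\sqrt{L_n}$. In particular, $\|\nabla f\|\le\sqrt L$.*

*Proof.* The function $f$ is the Euclidean norm of a vector of nonnegative convex functions, so it is convex. Write $f^2=a^2+b^2$, where $a^2,b^2$ are the two sums in (2.1). The Cauchy–Schwarz inequality gives $f\|g_C\|\le\sqrt\alpha\,a$ and $f\operatorname{dist}(g_Q,V_n)\le\sigma_{n+1}\sqrt\beta\,b$. Add these and apply it again. □

For a unit vector $e$ and $\chi\ge1$, put

$$D(e,\chi)=\{v:\langle v,e\rangle=1,\ \|v\|\le\chi\}.$$

For $0<\eta\le1/2$ and $D\subset D(e,\chi)$, let $\omega_\eta(D)$ be the largest number of vectors in $D$ whose pairwise inner products are at most $\eta$. The next lemma adapts two classical bounds for obtuse families.

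**Lemma 2.3.** *We have $\omega_\eta(D)\le(\chi^2-\eta)/(1-\eta)$. If every point of $D$ is within $1/3$ of a subspace $V$, then also $\omega_\eta(D)\le\dim V$.*

*Proof.* Let $v_1,\dots,v_m$ be such a family. The first bound follows from

$$m^2=\Big\langle\sum_iv_i,e\Big\rangle^2\le\Big\|\sum_iv_i\Big\|^2\le m\chi^2+m(m-1)\eta.$$

If $m>\dim V$, there is a nontrivial relation $\sum_ic_iP_Vv_i=0$. Write $\sum_ic_iv_i=X-Y$ by separating the positive and negative coefficients, whose absolute values sum to $a$ and $b$ respectively. Then $\|X-Y\|\le(a+b)/3$. On the other hand, $\|X\|\ge a$, $\|Y\|\ge b$ and $\langle X,Y\rangle\le ab/2$. Hence $\|X-Y\|^2\ge a^2+b^2-ab\ge(a+b)^2/4$, a contradiction. □

The following counting lemma is our main tool. An *interval* means a finite set of consecutive integers.

**Lemma 2.4.** *Let $D\subset D(e,\chi)$ be convex, and let $0<\eta\le1/2$, $0<s\le2$ and $\Lambda\ge1$. For $k$ in an interval $I$, suppose that $x^{k+1}=x^k-\tau_kv_k$ with $\tau_k>0$ and $v_k\in D$. Suppose also that positive numbers $f_k$ satisfy*

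$$f_k\langle v_k,x^a-x^k\rangle\le\frac{\chi^2}{s}\,\tau_kf_a\qquad(a,k\in I,\ a<k), \tag{2.2}$$

$$f_j\le2^\Lambda f_k,\qquad \sum_{i\in I}\tau_i\le2^\Lambda\tau_k\qquad(j,k\in I). \tag{2.3}$$

*Then*

$$|I|+1\le(E\Lambda)^{\omega_\eta(D)},\qquad E=\frac1\theta\log\frac{16}\theta,\quad\theta=\frac{s\eta}{4\chi^2}. \tag{2.4}$$

*Proof.* We show by induction on $m$ that $\omega_\eta(D)\le m$ implies $|I|+1\le(E\Lambda)^m$. The hypotheses pass to subintervals of $I$. If $m=0$, then $D$ and $I$ are empty. Let $m\ge1$ and $I\ne\emptyset$, and put $q=\lfloor(E\Lambda)^{m-1}\rfloor\ge1$.

*Step 1.* For every $v\in D$, any $q$ consecutive indices of $I$ include an index $k$ with $\langle v_k,v\rangle>\eta$.

Indeed, $D_v=\{u\in D:\langle u,v\rangle\le\eta\}$ is convex. It does not contain $v$, and $v$ can be added to any family counted by $\omega_\eta(D_v)$. Thus $\omega_\eta(D_v)\le m-1$. If $q$ consecutive vectors $v_k$ lay in $D_v$, the induction hypothesis would give $q+1\le(E\Lambda)^{m-1}$, which is false.

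*Step 2.* Fix $a\in I$. Divide the indices after $a$ into blocks $J_i=\{a+(i-1)q+1,\dots,a+iq\}$, keeping only the blocks contained in $I$. Put

$$U_0=\tau_a,\qquad U_i=U_{i-1}+\sum_{l\in J_i}\tau_l.$$

Call $J_i$ *short* if $U_i\le(1+\theta)U_{i-1}$. We claim that if $J_i$ is the first short block, then some $k\in J_i$ satisfies

$$f_k\le\frac{f_a}2,\qquad\frac{f_k}{\tau_k}\le\frac{2^{-\theta i}}{\theta}\,\frac{f_a}{\tau_a}. \tag{2.5}$$

Let $b=\min J_i$. Since $D$ is convex, $x^a-x^b=\sum_{l=a}^{b-1}\tau_lv_l=U_{i-1}v$ for some $v\in D$. By Step 1, choose $k\in J_i$ with $\langle v_k,v\rangle>\eta$. As the block is short and $\chi^2\theta\le\eta/2$,

$$\langle v_k,x^a-x^k\rangle=U_{i-1}\langle v_k,v\rangle+\sum_{l=b}^{k-1}\tau_l\langle v_k,v_l\rangle\ge(\eta-\chi^2\theta)U_{i-1}\ge\frac\eta2U_{i-1}.$$

Substitution into (2.2) gives

$$f_k\le\frac{\tau_k}{2\theta U_{i-1}}f_a.$$

The first part of (2.5) follows from $\tau_k\le\theta U_{i-1}$. The earlier blocks are not short, so $2U_{i-1}\ge(1+\theta)^i\tau_a\ge2^{\theta i}\tau_a$. This gives the second part.

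*Step 3.* Start from $a=\min I$, replace $a$ by the index $k$ found in Step 2, and repeat until there is no short block. Suppose that $h$ replacements occur, with block numbers $i_1,\dots,i_h$, and that $i'$ complete blocks follow the last value of $a$.

By (2.3), the values $f_k/\tau_k$ differ by a factor of at most $2^{2\Lambda}$. Hence (2.3) and (2.5) give

$$h\le\Lambda,\qquad\theta(i_1+\dots+i_h)\le h\log(1/\theta)+2\Lambda.$$

None of the last $i'$ blocks is short, so (2.3) also gives $\theta i'\le\Lambda$. The $j$th replacement advances $a$ by at most $qi_j$, and at most $q-1$ indices follow the last complete block. Since $\theta\le1/4$,

$$|I|+1\le q(i_1+\dots+i_h+i'+2)\le q\,\frac{\Lambda}{\theta}\Big(\log\frac1\theta+4\Big)\le(E\Lambda)^m.\qquad\square$$

## 3. The Extrapolated Projection Algorithm and Its Complexity

We allow an additional projection onto a closed convex set $\Omega\subset\mathbb R^N$.

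*Algorithm 3.1.* Choose $x^0\in\Omega$ and $s\in(0,2)$. While $p(x^k)>0$, set

$$x^{k+1}=P_\Omega\big(x^k-s\lambda_k\nabla p(x^k)\big),\qquad\lambda_k=\frac{2p(x^k)}{\|\nabla p(x^k)\|^2}. \tag{3.1}$$

Let $T(\varepsilon)$ be the first $k$ with $p(x^k)<\varepsilon$.

Lemma 2.2 gives $\lambda_k\ge1/L$. For $\Omega=\mathbb R^N$, (3.1) is therefore exactly the algorithm of [5], whose factor is $\max\{1/L,\lambda_k\}$. For $t=r=1$ and $C_1=\mathbb R^N$, it is the self-adaptive CQ algorithm of [6] with domain constraint $\Omega$.

Throughout this section $R\ge\delta>0$ and $\kappa=R/\delta$. The symbol $c(s,\kappa)$ denotes constants depending only on $s$ and $\kappa$.

**Theorem 3.2.** *Suppose that $z\in\Omega$, $B(z,\delta)\subset S$ and $\|x^0-z\|\le R$. Then, for every $\varepsilon>0$,*

$$T(\varepsilon)\le c(s,\kappa)\log^m\Big(2+\frac{LR^2}\varepsilon\Big),\qquad m=\min\{N,\lfloor\kappa^2\rfloor\}. \tag{3.2}$$

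The set $\Omega$ need not have an interior point. For the algorithm of [6], suitable $z$ and $\delta$ exist whenever $A(\Omega)$ meets the interior of $Q$.

With $f=\sqrt{2p}$, iteration (3.1) is Polyak's method

$$x^{k+1}=P_\Omega\Big(x^k-s\frac{f_k}{\|g_k\|^2}g_k\Big),\qquad f_k=f(x^k)>0,\quad g_k\in\partial f(x^k). \tag{3.3}$$

Theorem 3.2 is thus the case $G=\sqrt L$, $\varepsilon'=\sqrt{2\varepsilon}$ of the following result.

**Theorem 3.3.** *Let $f:\mathbb R^N\to\mathbb R$ be convex, with $f\le0$ on $B(z,\delta)$ for some $z\in\Omega$. Let $x^0\in\Omega$, $\|x^0-z\|\le R$ and $0<s\le2$. Suppose that the subgradients used in (3.3) have norm at most $G$. Then, for every $\varepsilon'>0$, we have $f(x^k)<\varepsilon'$ for some*

$$k\le c(s,\kappa)\log^m\Big(2+\frac{GR}{\varepsilon'}\Big),\qquad m=\min\{N,\lfloor\kappa^2\rfloor\}.$$

To prepare the proof, put $h_k=sf_k/\|g_k\|$ and $d_k=x^k-x^{k+1}$. Lemma 2.1 gives $\|d_k\|\le h_k$ and, for $y\in\Omega$,

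$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2h_k\frac{\langle g_k,x^k-y\rangle}{\|g_k\|}+h_k^2.$$

If also $f(y)\le0$, this yields the usual Fejér inequality

$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-s(2-s)\frac{f_k^2}{\|g_k\|^2}. \tag{3.4}$$

For arbitrary $y\in\Omega$, since $h_k\le2f_k/\|g_k\|$, it yields

$$\langle d_k,x^k-y\rangle\ge\frac{\|x^k-y\|^2-\|x^{k+1}-y\|^2}2\ge h_k\frac{\langle g_k,x^k-y\rangle-f_k}{\|g_k\|}. \tag{3.5}$$

**Lemma 3.4.** *Consider (3.3) with $f$ convex and $0<s\le2$. Let $z\in\Omega$, $0<\eta\le1/4$ and $\chi=\kappa/(1-2\eta)$, and let $V$ be a subspace. Suppose that every $k$ in an interval $I$ satisfies $f_k\ge\varepsilon'$, $\|g_k\|\le G$, $\|x^k-z\|\le R$ and*

$$\langle g_k,x^k-z\rangle\ge f_k+(1-\eta)\delta\|g_k\|,\qquad\operatorname{dist}(d_k,V)\le\frac{\|d_k\|}{3\chi}. \tag{3.6}$$

*Then $|I|\le(1+\kappa^2/\eta)(E\Lambda)^m$, where $E$ is given by (2.4) and*

$$\Lambda=\log\Big(2+\frac{2\kappa^2GR}{s\varepsilon'}\Big),\qquad m=\min\Big\{\dim V,\Big\lfloor\frac{\chi^2-\eta}{1-\eta}\Big\rfloor\Big\}.$$

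*Proof.* *Step 1.* We divide $I$ into a bounded number of pieces. By (3.5) and (3.6),

$$\langle d_k,x^k-z\rangle\ge\frac{\|x^k-z\|^2-\|x^{k+1}-z\|^2}2\ge(1-\eta)\delta h_k. \tag{3.7}$$

Summation gives $\sum_{k\in I}h_k\le R^2/\delta=\kappa R$. This is the familiar finite-length estimate for Fejér sequences with an interior point; see [16].

Going from left to right, split $I$ into maximal intervals in which every $x^k$ is within $\eta\delta$ of the first point of that interval. On each piece but the last, $\sum h_k>\eta\delta$. There are therefore at most $1+\kappa^2/\eta$ pieces.

*Step 2.* We apply Lemma 2.4 to a piece with first point $\bar x$. By (3.7),

$$\langle d_k,\bar x-z\rangle\ge(1-2\eta)\delta h_k>0.$$

Put $e=(\bar x-z)/\|\bar x-z\|$, $\tau_k=\langle d_k,e\rangle$ and $v_k=d_k/\tau_k$. Then $h_k/\chi\le\tau_k\le h_k$, and $v_k$ lies in the convex set

$$D=\{v\in D(e,\chi):\operatorname{dist}(v,V)\le1/3\}.$$

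Lemma 2.3 gives $\omega_\eta(D)\le m$.

For $a<k$ in the piece, convexity gives $\langle g_k,x^k-x^a\rangle\ge f_k-f_a$. Taking $y=x^a$ in (3.5), we obtain

$$\tau_k\langle v_k,x^a-x^k\rangle\le\frac{h_kf_a}{\|g_k\|}=\frac{h_k^2f_a}{sf_k}\le\frac{\chi^2\tau_k^2f_a}{sf_k},$$

which is (2.2). Finally, (3.6) gives $\varepsilon'\le f_k\le GR$, while $\sum\tau_k\le\kappa R$ and $\tau_k\ge s\varepsilon'/(2\kappa G)$. Thus (2.3) holds, and the piece has at most $(E\Lambda)^m$ indices. □

*Proof of Theorem 3.3.* Choose $\eta\in(0,1/4]$, depending only on $\kappa$, so that

$$\frac{\chi^2-\eta}{1-\eta}<\lfloor\kappa^2\rfloor+1. \tag{3.8}$$

This is possible because the left side tends to $\kappa^2$ as $\eta\to0$.

Let $I$ be any initial interval on which $f_k\ge\varepsilon'$. For $k\in I$ we have $g_k\ne0$, since $f_k>f(z)$, and (3.4) gives $\|x^k-z\|\le R$. Moreover,

$$0\ge f\Big(z+\delta\frac{g_k}{\|g_k\|}\Big)\ge f_k+\langle g_k,z-x^k\rangle+\delta\|g_k\|.$$

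Hence (3.6) holds with $V=\mathbb R^N$, and Lemma 3.4 gives the bound. □

Choosing $\eta=1/4$ instead gives the explicit bound $5\kappa^2(E\Lambda)^N$, with $E=64\kappa^2s^{-1}\log(1024\kappa^2/s)$. In fixed dimension, the count is therefore polynomial in $\kappa$ as well. The proof is unchanged if the relaxation parameter varies arbitrarily in $[s,2]$. It also works for continuous convex functions on a Hilbert space, with $m=\lfloor\kappa^2\rfloor$.

For a fixed problem, the exponent can be read from the normal cone at the limit.

**Corollary 3.5.** *Suppose that $\Omega=\mathbb R^N$, that $S$ has an interior point, and that Algorithm 3.1 does not stop. Then $x^k$ converges to a boundary point $x^*$ of $S$. Let $m^*$ be the largest number of nonzero vectors with pairwise nonpositive inner products in the normal cone $N_S(x^*)$. Then $T(\varepsilon)=O(\log^{m^*}(1/\varepsilon))$ as $\varepsilon\to0$. In particular, $\min_{j\le k}p(x^j)$ converges linearly if $S$ has a unique supporting hyperplane at $x^*$.*

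*Proof.* Fix $z,\delta,R$ as in Theorem 3.2. That theorem provides a cluster point $x^*\in S$, and (3.4) makes it the limit. It is a boundary point because $x^k\notin S$.

Eventually $\|x^k-x^*\|\le\delta/4$. Step 2 of Lemma 3.4, with $\bar x=x^*$ and $\eta=1/4$, then gives vectors $v_k\in D(e,2\kappa)$ satisfying (2.2) and (2.3) for all large $k<T(\varepsilon)$, with $\Lambda=O(\log(1/\varepsilon))$. Each $v_k$ is a positive multiple of $g_k$, so $\langle v_k,y-x^k\rangle\le0$ for $y\in S$. All cluster points of $v_k$ therefore lie in $N_S(x^*)$.

Consider the convex sets

$$D_\zeta=\{v\in D(e,2\kappa):\operatorname{dist}(v,N_S(x^*))\le\zeta\}.$$

By compactness, $\omega_\zeta(D_\zeta)\le m^*$ for some $\zeta\in(0,1/2]$. Since $v_k\in D_\zeta$ for all large $k$, Lemma 2.4 with parameter $\zeta$ completes the proof. □

The next theorem needs no interior point of $C$. It shows that finitely many large singular values of $A$ cost only a polylogarithmic factor.

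**Theorem 3.6.** *Suppose that $\Omega=\mathbb R^N$, $z\in C$, $A(B(z,\delta))\subset Q$ and $\|x^0-z\|\le R$. Then, for $0\le n\le N$ and $\varepsilon>0$,*

$$T(\varepsilon)\le c(s,\kappa)\Big(1+\frac{L_nR^2}\varepsilon\Big)\log^{\min\{n,\lfloor\kappa^2\rfloor\}}\Big(2+\frac{LR^2}\varepsilon\Big). \tag{3.9}$$

*Proof.* Choose $\eta$ as in (3.8) and put $\zeta=\min\{\eta,1/(3\chi)\}$. Call an index $k<T(\varepsilon)$ *light* if $\zeta\|g_k\|\le\sqrt{L_n}$. By (3.4), all iterates lie in $B(z,R)$, and the number of light indices is at most

$$\frac{L_nR^2}{2s(2-s)\zeta^2\varepsilon}.$$

At any other index, Lemma 2.2 gives $\|g_Q\|\ge(1-\eta)\|g_k\|$ and $\operatorname{dist}(g_k,V_n)\le\|g_k\|/(3\chi)$. Put $y=z+\delta g_Q/\|g_Q\|$, so that $Ay\in Q$. Applying Lemma 2.1(2) to each of the sets gives

$$\langle g_C,x^k-z\rangle+\langle g_Q,x^k-y\rangle\ge f_k,$$

that is, $\langle g_k,x^k-z\rangle\ge f_k+\delta\|g_Q\|$. Since $d_k$ is parallel to $g_k$, (3.6) holds with $V=V_n$.

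Lemma 3.4 now bounds every interval containing no light index. Multiplying by one plus the number of light indices gives (3.9). □

We now show that the power of the logarithm in Theorem 3.2 is necessary.

**Theorem 3.7.** *Let $S\subset\mathbb R^N$ be nonempty, compact and convex. Suppose that there are orthonormal vectors $e_1,\dots,e_m$, $m\ge1$, such that*

$$\langle e_i,y-x^0\rangle<0\qquad(y\in S,\ 1\le i\le m). \tag{3.10}$$

*Fix $s\in(0,2)$ and $\varepsilon>0$. There is $c>0$ such that, for every sufficiently large $\Gamma$, some compact convex $Q\subset\mathbb R^{N+1}$ has the following property. The problem with*

$$t=r=1,\quad C=\Omega=\mathbb R^N,\quad Ax=(\Gamma x,0),\quad\alpha_1=\beta_1=\tfrac12$$

*has solution set $S$, and $T(\varepsilon)\ge c\log^m\Gamma$.*

*Proof.* We first construct a slow run of (3.3) for a nonsmooth function. The run is a chip-firing process on a path, in the spirit of [17]. We then realize it exactly as a run of (3.1).

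*Step 1. The run.* Translate so that $x^0=0$. For a sufficiently large integer $n\ge4$, there are unit vectors $a_1,\dots,a_m$ that still satisfy (3.10) and have

$$\langle a_i,a_{i+1}\rangle=-1/n,\qquad\langle a_i,a_j\rangle=0\quad(|i-j|\ge2).$$

To obtain them, apply the square root of this Gram matrix to $e_1,\dots,e_m$. Fix $n$, and fix $h>0$ with $\langle a_i,y\rangle\le-(8m+1)h$ for all $i$ and all $y\in S$.

For an integer $K\ge2$, put $\Delta=s/(nK)\le1/4$ and

$$u_i(x)=\frac{K^i}h\langle a_i,x\rangle+sK+\frac{i\Delta}m,\qquad F(x)=2\sqrt\varepsilon\,\max_i\exp u_i(x).$$

Apply (3.3) to $F$, and write $F_k=F(x^k)$. If $i=i(k)$ attains the maximum, then

$$g_k=F_kK^ia_i/h,\qquad x^{k+1}=x^k-shK^{-i}a_i.$$

This step lowers $u_i$ by $s$. It raises $u_{i+1}$ by $sK/n$ and $u_{i-1}$ by $s/(nK)$, when these indices exist. All three amounts, and also $sK$, are integer multiples of $\Delta$. Consequently,

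$$u_i(x^k)\in\frac{i\Delta}m+\Delta\mathbb Z,\qquad|u_i(x^k)-u_j(x^k)|\ge\frac\Delta m\quad(i\ne j). \tag{3.11}$$

Let $T'$ be the first index at which all $u_i$ are negative. Up to that time, $u_i\ge-s$ for all $i$. Let $K^i\xi_i$ count the steps of type $i$ made so far, and put $\xi_0=\xi_{m+1}=0$. Then

$$u_i=sK+\frac{i\Delta}m-sK^i\Big(\xi_i-\frac{\xi_{i-1}+\xi_{i+1}}n\Big). \tag{3.12}$$

Since $u_i\ge-s$, the bracket is at most $(K+2)/K\le2$. Taking the largest $\xi_i$ gives $\max_i\xi_i\le4$. Thus $T'$ is finite, and $\|x^k\|\le8mh$ for $k\le T'$.

At time $T'$, (3.12) gives $\xi_1>1$ and $\xi_i>\xi_{i-1}/n$. Therefore

$$T'\ge K^m\xi_m\ge n^{1-m}K^m. \tag{3.13}$$

*Step 2. The size of the gradients.* We show by induction on $i$ that $u_i\le2(i+1)sK$ throughout the run. Put $H=2isK$, and suppose that $u_1,\dots,u_{i-1}\le H$ throughout. Define

$$\Phi_k=\sum_{j=1}^mK^{-j}\max\{u_j(x^k)-H,0\}.$$

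Then $\Phi_0=0$, and only terms with $j\ge i$ can be nonzero.

Consider a step of type $j$. If $u_j(x^k)\ge H+s$, the $j$th term falls by $sK^{-j}$, and its neighbors together rise by at most $2sK^{-j}/n$. Hence $\Phi_{k+1}\le\Phi_k$. Otherwise all the values at $x^{k+1}$ are at most $H+s+sK/n\le H+sK$, so $\Phi_{k+1}\le2sK^{1-i}$.

It follows that $\Phi_k\le2sK^{1-i}$ throughout, and so $u_i\le H+2sK$. This completes the induction and gives

$$G:=\max_{k<T'}\|g_k\|\le2\sqrt\varepsilon\,h^{-1}K^m\exp\big(4(m+1)K\big). \tag{3.14}$$

*Step 3. The linearizations.* For $j<T'$ and $i=i(j)$, put

$$\ell_j(y)=F_j+\langle g_j,y-x^j\rangle=F_j\big(1+u_i(y)-u_i(x^j)\big).$$

For $y\in S$ we have $\langle a_i,y-x^j\rangle\le-h$, and hence $\ell_j(y)\le0$.

Let $\mu=\Delta^2/(4m)$. We claim that, for $j,k<T'$,

$$\ell_j(x^k)\le(1-\mu)F_k,\qquad\text{or else}\qquad g_j=g_k\ \text{ and }\ \ell_j(x^k)=F_k. \tag{3.15}$$

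Put $\psi(b)=(1+b)\exp(-b)\le1$ and $b=u_i(x^k)-u_i(x^j)\in\Delta\mathbb Z$. Then

$$\ell_j(x^k)=2\sqrt\varepsilon\exp(u_i(x^k))\,\psi(b).$$

If $i\ne i(k)$, (3.11) bounds this by $\exp(-\Delta/m)F_k\le(1-\mu)F_k$. If $i=i(k)$ and $b\ne0$, then $|b|\ge\Delta$, and $\psi'(b)=-b\exp(-b)$ gives $\psi(b)\le1-\Delta^2/4$. If $i=i(k)$ and $b=0$, the second alternative holds. This proves (3.15).

*Step 4. The split feasibility problem.* Let $\Gamma\ge G\sqrt{2/\mu}$. For $k<T'$, define

$$\nu_k=\Big(\frac{g_k}\Gamma,-\sqrt{1-\frac{\|g_k\|^2}{\Gamma^2}}\Big),\qquad w_k=Ax^k-F_k\nu_k,$$

and let $Q$ be the convex hull of $A(S)$ and the points $w_k$. Each $w_k$ has a positive last coordinate, so $A^{-1}(Q)=S$.

The vectors $\nu_k$ have unit length and satisfy $A^T\nu_k=g_k$ and $\langle\nu_j,\nu_k\rangle\ge1-2G^2/\Gamma^2\ge1-\mu$. By Step 3,

$$\langle\nu_j,Ay-w_j\rangle=\ell_j(y)\le0\quad(y\in S),$$

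$$\langle\nu_j,w_k-w_j\rangle=\ell_j(x^k)-F_k\langle\nu_j,\nu_k\rangle\le0.$$

Lemma 2.1(1) gives $P_Q(Ax^j)=w_j$. Hence $p(x^j)=F_j^2/4\ge\varepsilon$ and $\nabla p(x^j)=F_jg_j/2$. Algorithm 3.1 therefore reproduces the run of Step 1, and $T(\varepsilon)\ge T'$.

By (3.14), $G\sqrt{2/\mu}\le2^{c'K}$ with $c'$ independent of $K$. Choose $K=\lfloor(\log\Gamma)/c'\rfloor$ and use (3.13). □

**Corollary 3.8.** *If $\kappa\ge1$ and $\kappa^2\notin\{1,\dots,N\}$, the exponent in (3.2) cannot be lowered for any $s\in(0,2)$.*

*Proof.* Here $m=\min\{N,\lfloor\kappa^2\rfloor\}<\kappa^2$. Take $S=B(z,\delta)$ and $x^0=z+\kappa\delta\,m^{-1/2}(e_1+\dots+e_m)$. For $y\in S$,

$$\langle e_i,y-x^0\rangle\le\delta(1-\kappa/\sqrt m)<0.$$

Theorem 3.7 applies, and $L=(1+\Gamma^2)/2$. □

If $\kappa^2\in\{2,\dots,N\}$, the same construction gives the exponent $\kappa^2-1$. We do not know the exact order at these values.

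Dividing $A$ and $Q$ by $\Gamma$ leaves the iterates of Theorem 3.7 unchanged and divides $p$ by $\Gamma^2$. Thus the worst-case dependence on $1/\varepsilon$ in Corollary 3.8 is also sharp among problems with $\|A\|=1$.

## 4. Examples

The examples below are analytic, and $\Omega=\mathbb R^N$ in all of them.

*Example 4.1.* Example 4.3 of [5] has $N=5$, the constraints $x_i+x_{i+1}\le1/4$ with cyclic indices, and $Q=\{y:y\le(1,1,1,1)\}$. The only nonzero row of $A$ is $\Gamma(1,1,1,1,1)$, with $\Gamma=100$.

For every $\Gamma>0$, the solution set contains the unit ball centered at $(-1,\dots,-1)$, and $L_1\le1$. For fixed $x^0$, $s$ and $\varepsilon$, Theorem 3.6 with $n=1$ gives $T(\varepsilon)=O(\log\Gamma)$ as $\Gamma\to\infty$. This accounts for the weak dependence on the size of $A$, although our constants are far too large to predict the counts in [5].

*Example 4.2.* An interior solution does not help the fixed step. Let $S$ be any nonempty compact convex set and let $x^0\notin S$. Take $C=S$, $A=\Gamma\,\mathrm{Id}$, weights $1/2$, and $Q=A(B)$, where $B$ is a ball containing $S$ and $x^0$.

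For $\Gamma\ge1$, the iterates of (1.2) stay on the segment from $x^0$ to $P_Sx^0$, and

$$p(x^k)=\Big(1-\frac s{1+\Gamma^2}\Big)^{2k}p(x^0).$$

Halving $p$ takes order $\Gamma^2$ iterations.

*Example 4.3.* Without an interior solution, the gain from extrapolation can disappear. We use the two-dimensional zigzag of [8, Theorem 3.1].

Let $N\ge2$, and let $S$ be nonempty, compact and convex with empty interior. Then $S\subset\{x:\langle a,x\rangle=b\}$ for some unit vector $a$. Choose a unit vector $\nu\perp a$ and a point $z$ maximizing $\langle\nu,\cdot\rangle$ on $S$. Take $C=S$, $A=\Gamma a^T$, $Q=\{\Gamma b\}$ and weights $1/2$, and put $\gamma=1+\Gamma^2$.

At $x=z+\tau\nu+ua$ with $\tau>0$, we have $P_Sx=z$, so

$$p(x)=\frac{\tau^2+\gamma u^2}4,\qquad\nabla p(x)=\frac{\tau\nu+\gamma ua}2.$$

For large $\Gamma$, start from $\tau=1$ and

$$u^2=\frac{s(\gamma+1)-2}{\gamma\,(2\gamma-s(\gamma+1))}.$$

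Then $s\lambda_0=4/(\gamma+1)$, and (3.1) maps $(\tau,u)$ to $\frac{\gamma-1}{\gamma+1}(\tau,-u)$. The ratio $u^2/\tau^2$ is preserved, so the same happens at every step. Hence

$$p(x^k)\ge\frac14\Big(\frac{\gamma-1}{\gamma+1}\Big)^{2k},$$

and $T(1/8)$ is at least of order $\Gamma^2$, while $\|x^0-z\|\to1$.

Table 1 combines these examples with Theorems 3.2 and 3.7 and the standard bound $O(LR^2/\varepsilon)$. It uses the fact that (3.10) holds with $m=N$ when $x^0$ is far enough from a compact set $S$.

**Table 1:** Worst-case order of the iteration count as $\|A\|\to\infty$. The nonempty compact solution set $S\subset\mathbb R^N$, $N\ge2$, is fixed, as are $s\in(0,2)$ and $0<\varepsilon\le1/8$. The initial point ranges over a fixed, sufficiently large ball.

| Solution set | Fixed step (1.2) | Algorithm 3.1 |
|---|---|---|
| Nonempty interior | $\Vert A\Vert^2$ | $\log^N\Vert A\Vert$ |
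| Empty interior | $\Vert A\Vert^2$ | $\Vert A\Vert^2$ |

## References

[1] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, vol. 8, pp. 221–239, 1994.

[2] C. Byrne, "Iterative oblique projection onto convex sets and the split feasibility problem," *Inverse Problems*, vol. 18, pp. 441–453, 2002.

[3] Y. Censor, T. Elfving, N. Kopf, and T. Bortfeld, "The multiple-sets split feasibility problem and its applications for inverse problems," *Inverse Problems*, vol. 21, pp. 2071–2084, 2005.

[4] G. Pierra, "Decomposition through formalization in a product space," *Mathematical Programming*, vol. 28, pp. 96–115, 1984.

[5] Y. Dang and Y. Gao, "An extrapolated iterative algorithm for multiple-set split feasibility problem," *Abstract and Applied Analysis*, vol. 2012, Article ID 149508, 2012.

[6] G. López, V. Martín-Márquez, F. Wang, and H.-K. Xu, "Solving the split feasibility problem without prior knowledge of matrix norms," *Inverse Problems*, vol. 28, Article ID 085004, 2012.

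[7] B. T. Polyak, "Minimization of unsmooth functionals," *USSR Computational Mathematics and Mathematical Physics*, vol. 9, no. 3, pp. 14–29, 1969.

[8] C. He, W. Gao, B. Jiang, M. Udell, and S. Zhang, "New results on the Polyak stepsize: tight convergence analysis and universal function classes," arXiv:2512.06231.

[9] J. Wang, Y. Hu, C. Li, and J.-C. Yao, "Linear convergence of CQ algorithms and applications in gene regulatory network inference," *Inverse Problems*, vol. 33, Article ID 055017, 2017.

[10] A. Cegielski, S. Reich, and R. Zalas, "Weak, strong and linear convergence of the CQ-method via the regularity of Landweber operators," *Optimization*, vol. 69, pp. 605–636, 2020.

[11] R. Arefidamghani, R. Behling, Y. Bello-Cruz, A. N. Iusem, and L.-R. Santos, "The circumcentered-reflection method achieves better rates than alternating projections," arXiv:2007.14466.

[12] B. T. Polyak, "Random algorithms for solving convex inequalities," in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, pp. 409–422, Elsevier, 2001.

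[13] V. I. Kolobov, S. Reich, and R. Zalas, "Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems," arXiv:1905.05660.

[14] T. Radzik, "Newton's method for fractional combinatorial optimization," in *Proceedings of the 33rd Annual Symposium on Foundations of Computer Science*, pp. 659–669, 1992.

[15] C. S. Güntürk and N. T. Thao, "Unrestricted iterations of relaxed projections in Hilbert space: regularity, absolute convergence, and statistics of displacements," preprint, 2019.

[16] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd edition, Springer, 2017.

[17] A. Björner, L. Lovász, and P. W. Shor, "Chip-firing games on graphs," *European Journal of Combinatorics*, vol. 12, pp. 283–291, 1991.
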